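\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Global KL Guarantees in Adaptive Regulation of Strict Feedback Systems: When Smooth Feedback Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive controller may regulate the plant state for every parameter value and still give no bound on the time this takes. For smooth parametric strict feedback systems with constant parameters, Karafyllis, Aslanidis and Krstic obtained such a bound, a global KL estimate, by smooth time-invariant feedback when the parameter lies in a ball fixed in advance. We determine how far this restriction can be removed. Among finite-dimensional, time-invariant state feedback controllers that have an equilibrium with zero plant state, a smooth one gives exponential KL estimates on a prescribed, possibly unbounded, parameter set if and only if one linear compensator stabilizes the linearized plant on that set. For the whole parameter space, a finite algebraic test decides the question: either a $C^\infty$ controller achieves any prescribed exponential rate, or no $C^1$ controller achieves even uniform attractivity. When each parameter enters only one equation, a locally Lipschitz controller exists exactly when the regressors have no linear part. In contrast, for every strict feedback plant, a first-order controller that is smooth away from zero plant state, and whose modulus of continuity is arbitrarily close to Lipschitz, gives KL estimates for all parameter values. The estimates may depend on the parameter. No persistency of excitation is assumed.
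\end{abstract}

\section{Introduction}

The adaptive backstepping controllers of \cite{KKK} drive the plant state to zero whatever the value of the unknown parameter $\theta$. Without Persistency of Excitation (PE), however, the closed-loop system may have unstable equilibria at which the plant state is zero \cite{Kr96}. A solution that starts near one of them can wait arbitrarily long and then make an excursion of fixed size. A KL estimate for the plant state, also called Uniform Global Asymptotic Output Stability (UGAOS), excludes this behaviour. Uniform estimates have been obtained without PE in the following ways.
\begin{enumerate}
\item[i)] Nonlinear damping gives smooth, time-invariant designs. After the semi-global result of \cite{KC}, Karafyllis, Aslanidis and Krstic \cite[Theorem 2]{KAK} constructed, for every strict feedback system and every $r\geq0$, a controller that regulates the state for all $\theta$ and gives UGAOS when $|\theta|^2\leq r$. For other $\theta$ their estimate has a residual proportional to $|\theta|^2-r$. This is the theorem that we improve.
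\item[ii)] Deadzone-adapted disturbance suppression \cite{DADS,DADS2} handles disturbances and parameters of arbitrary size. Its uniform estimates also have a residual, unless the parameters stay below a threshold set by the design constants and the initial gain.
\item[iii)] Parameter bounds can be avoided by using gains that are unbounded functions of time \cite{SZK}, or event-triggered identifiers \cite{KK18,KKK20}.
\item[iv)] Feedback with fractional powers of the state gives adaptive finite-time regulation \cite{HWC,ZEP}. For a class of systems with matched uncertainty, the finite-time design in \cite{ZEP} includes a KL estimate and needs no parameter bound.
\end{enumerate}

These results do not tell us whether the bound on $\theta$ in i) is a feature of one design or a price of smooth time-invariant feedback. We answer this for the strict feedback systems of \cite{KAK}. Our controllers are finite-dimensional, time-invariant state feedback laws. Except in Theorem~\ref{thm:lip}, they have an equilibrium with zero plant state, as the definition of UGAOS in \cite{KAK} requires.

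First, we replace the ball by any set $\Theta$ on which one linear compensator stabilizes the linearized plant (Theorem~\ref{thm:design}). No other set admits exponential KL estimates under $C^1$ feedback (Theorem~\ref{thm:equiv}). The design also reduces the quadratic growth of the residual to an arbitrarily slow one. Second, for $\Theta=\R^p$ we give a finite algebraic test that is necessary and sufficient for KL estimates, exponential or not, under $C^1$ feedback (Theorem~\ref{thm:test}). Third, we locate the regularity at which the obstruction disappears. Under an explicit condition on the linear parts of the regressors, no locally Lipschitz controller with a bounded regulated solution gives UGAOS for all $\theta$ (Theorem~\ref{thm:lip}). But for every plant a modulus of continuity arbitrarily close to Lipschitz is enough (Theorem~\ref{thm:mod}).

Several ingredients are borrowed. Backstepping with nonlinear damping comes from \cite{KKK,KAK}, and domination of the uncertainty by one adapted gain from \cite{LQ,DADS}. Scanning a family of compensators with a monotone index is M{\aa}rtensson's idea \cite{Mar}. Linearization was used to obtain necessary conditions for adaptive stabilization in \cite{BHM}, where the resulting compensator may depend on the plant. The problem of uniting a local and a global controller is studied in \cite{Pr}. Gains that grow as the state decreases are the mechanism of hyperexponential stabilization \cite{Hyp}.

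Section~\ref{sec:set} treats a given parameter set, Section~\ref{sec:all} the whole parameter space, and Section~\ref{sec:lip} controllers of lower regularity. Examples follow in Section~\ref{sec:ex}, and the proofs are collected in Section~\ref{sec:proofs}.

\section*{Notation and notions}

We write $|x|$ for the Euclidean norm, $x'$ for the transpose and $\R_+=[0,+\infty)$. The classes $K_\infty$ and $KL$ are the usual ones \cite{Kh}. A real rational function is proper if it is bounded at infinity. A \emph{smooth family of diffeomorphisms} is a map $T:\R^n\times\R\to\R^n$ with $T(0,L)\equiv0$ such that $(x,L)\mapsto(T(x,L),L)$ is a $C^\infty$ diffeomorphism of $\R^{n+1}$. For such a map the sets $\{|T|\leq c,\ |L|\leq c\}$ are compact, and on each compact set $|T(x,L)|$ lies between two positive multiples of $|x|$.

Throughout, the plant is
\begin{equation}\label{plant}
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+\varphi_i(\bar x_i)'\theta,\qquad i=1,\dots,n,
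\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$, $x_{n+1}=u\in\R$, and $\theta\in\R^p$ is constant and unknown. The known functions $f_i,g_i,\varphi_i$ are $C^\infty$, $f_i(0)=0$, $\varphi_i(0)=0$, and $g_i$ has no zeros. We abbreviate \eqref{plant} as $\dot x=F(x,\theta,u)$. A \emph{controller} of order $l$ is a system
\begin{equation}\label{ctrl}
\dot\zeta=w(x,\zeta),\qquad u=h(x,\zeta),\qquad \zeta\in\R^l .
\end{equation}
Its regularity is that of $(h,w)$. It is \emph{centered} if $h(0,0)=0$ and $w(0,0)=0$. Any controller for which the closed loop has an equilibrium with $x=0$ becomes centered after a translation of $\zeta$. We put $y=(x,\zeta)$.

\begin{defin}
Fix $\theta$. Each of the following properties includes existence and uniqueness of solutions for all $t\geq0$. The closed loop \eqref{plant}, \eqref{ctrl} is
\begin{enumerate}
\item[i)] Lagrange stable if for every $R>0$ the solutions with $|y(0)|\leq R$ stay in one compact set;
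\item[ii)] uniformly attractive if for every $R>0$ we have $x(t)\to0$ uniformly over $|y(0)|\leq R$;
\item[iii)] UGAOS if there is $\beta\in KL$ such that $|x(t)|\leq\beta(|y(0)|,t)$ for all solutions and all $t\geq0$;
\item[iv)] exponentially UGAOS if for every $R>0$ there are $M,\omega>0$ such that $|x(t)|\leq Me^{-\omega t}|y(0)|$ for $|y(0)|\leq R$ and $t\geq0$. If one $\omega$ serves for all $R$, we call it a rate.
\end{enumerate}
\end{defin}

We have iv)$\Rightarrow$iii)$\Rightarrow$ii); for the first implication see \cite[Lemma 1]{KAK}. The function $\beta$ and the constants may depend on $\theta$. The controller never does.

\section{Smooth controllers for a given parameter set}\label{sec:set}

The linearization of \eqref{plant} at $x=0$, $u=0$ is
\[
\dot x=A(\theta)x+Bu,\qquad A(\theta)=A_0+\sum_{j=1}^p\theta_jA_j,\qquad B=(0,\dots,0,g_n(0))'.
\]
The matrices $A_1,\dots,A_p$ are the Jacobians of the regressors at zero, and they are lower triangular. The matrix $A_0$ has the superdiagonal entries $g_1(0),\dots,g_{n-1}(0)$ and zeros above them. A \emph{compensator} $C=(E,G,H,K)$ of order $m\geq0$ is a linear controller $\dot\eta=E\eta+Gx$, $u=H\eta+Kx$ with $\eta\in\R^m$. We set
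\[
A_C(\theta)=\begin{pmatrix}A(\theta)+BK&BH\\ G&E\end{pmatrix}
\]
and denote by $a_C(\theta)$ the largest real part of an eigenvalue of $A_C(\theta)$.

Both of our designs use the following variant of backstepping with nonlinear damping. In it, $L$ is an adjustable gain and $v$ stands for its time derivative.

\begin{lem}\label{lem:back}
Let $\lambda\in C^\infty(\R)$ be non-negative and non-decreasing on $\R_+$. There are a smooth family of diffeomorphisms $T$ with first component $x_1$ and a function $k\in C^\infty(\R^n\times\R)$ with $k(0,L)\equiv0$ such that $U=|T|^2$ satisfies
\begin{equation}\label{back}
\frac{\partial U}{\partial x}F(x,\theta,k(x,L))+\frac{\partial U}{\partial L}v\leq\big(|\theta|^2+v^2-L^2-\lambda(U)\big)U
\end{equation}
for all $x\in\R^n$, $\theta\in\R^p$ and $L,v\in\R$.
\end{lem}

The next theorem turns a family of linear compensators into one global adaptive controller.

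\begin{thm}\label{thm:design}
Let $\mathcal C$ be a non-empty, finite or countable family of compensators of the same order $m$. Let $\alpha>0$, and let $\kappa:\R_+\to(0,+\infty)$ be non-decreasing and unbounded. There are a centered $C^\infty$ controller with state $\zeta=(\eta,z)\in\R^m\times\R$ and a smooth family of diffeomorphisms $T$ with first component $x_1$ such that the following hold for every $\theta\in\R^p$, where $X=(x,\eta)$ and $W=|T(x,z)|^2+|\eta|^2$.
\begin{enumerate}
\item[(i)] Every solution exists for all $t\geq0$ and satisfies
\begin{equation}\label{resid}
x_1(t)^2\leq W(t)\leq\max\{e^{-\alpha t}W(0),\ \kappa(|\theta|)\}.
\end{equation}
\item[(ii)] If $a_C(\theta)<0$ for \emph{some} $C\in\mathcal C$, then the closed loop is Lagrange stable, every solution converges to an equilibrium with $X=0$, and at least one such equilibrium is Lyapunov stable.
\item[(iii)] If $a_C(\theta)<0$ for \emph{all} $C\in\mathcal C$, then for every $R>0$ there are $M,\omega>0$ such that
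\begin{equation}\label{expo}
|X(t)|\leq Me^{-\omega t}|X(0)|\qquad\text{for } |y(0)|\leq R,\ t\geq0 .
\end{equation}
Any $\omega>0$ such that $a_C(\theta)<-\omega$ for all $C\in\mathcal C$ can be used for every $R$.
\end{enumerate}
\end{thm}

Static gains already give the following statement, which requires nothing of the plant beyond \eqref{plant}.

\begin{cor}\label{cor:ball}
Let $r\geq0$ and $\omega>0$, and let $\alpha,\kappa$ be as above. There is a centered $C^\infty$ controller of order one for which the conclusions of (i) and (ii) hold for all $\theta\in\R^p$, and \eqref{expo} holds with the rate $\omega$ for all $\theta$ in
\[
\Theta_r=\{\theta\in\R^p:\ A(\theta)=A(\bar\theta)\text{ for some }\bar\theta\text{ with }|\bar\theta|^2\leq r\}.
\]
\end{cor}

For exponential estimates, no $C^1$ design can cover a parameter set that Theorem~\ref{thm:design} misses. This follows from the next lemma.

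\begin{lem}\label{lem:lin}
For every centered $C^1$ controller there is a compensator $C$, independent of $\theta$, such that $a_C(\theta)\leq0$ whenever the closed loop is uniformly attractive, and $a_C(\theta)<0$ whenever it is exponentially UGAOS.
\end{lem}

\begin{thm}\label{thm:equiv}
For an arbitrary non-empty set $\Theta\subseteq\R^p$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some centered $C^1$ controller makes the closed loop exponentially UGAOS for every $\theta\in\Theta$.
\item[(b)] Some compensator $C$ satisfies $a_C(\theta)<0$ for every $\theta\in\Theta$.
\item[(c)] Some centered $C^\infty$ controller makes the closed loop exponentially UGAOS and Lagrange stable, with all solutions convergent, for every $\theta\in\Theta$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item[(a)] Corollary~\ref{cor:ball} gives the boundedness, regulation and UGAOS conclusions of \cite[Theorem 2]{KAK} with one controller state instead of $p$. The set $\Theta_r$ contains the ball $|\theta|^2\leq r$, and it puts no bound on parameters whose regressors vanish to second order.
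\item[(b)] The residual $\kappa$ may grow as slowly as we wish. In general it cannot be bounded (Example 1). The map $T$ depends on $\kappa$, but its first component does not.
\item[(c)] Unlike the controller of \cite{KAK}, ours carries no parameter estimate, and not every point with $x=0$ is an equilibrium. Example 3 shows that Theorem~\ref{thm:equiv} would be false if we insisted on the latter property.
\end{enumerate}

\section{Smooth controllers for all parameter values}\label{sec:all}

When $\Theta=\R^p$ the linear problem in Theorem~\ref{thm:equiv} can be solved completely, and the distinction between exponential and general KL estimates disappears. Define polynomials $q_1,\dots,q_{n+1}$ in $(s,\theta)$ by
\begin{equation}\label{qdef}
q_1=1,\qquad g_i(0)\,q_{i+1}=s\,q_i-\sum_{l=1}^iA(\theta)_{il}\,q_l,\qquad i=1,\dots,n.
\end{equation}
The degree of $q_i$ in $s$ is $i-1$.

\begin{thm}\label{thm:test}
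The following are equivalent.
\begin{enumerate}
\item[(a)] Some centered $C^1$ controller makes the closed loop uniformly attractive for every $\theta\in\R^p$.
\item[(b)] There are proper rational functions $\mathcal K_1(s),\dots,\mathcal K_n(s)$ such that
\begin{equation}\label{test}
q_{n+1}(s,\theta)-\sum_{i=1}^n\mathcal K_i(s)\,q_i(s,\theta)\quad\text{does not depend on }\theta .
\end{equation}
\item[(c)] For every $\omega>0$, some centered $C^\infty$ controller makes the closed loop exponentially UGAOS with rate $\omega$ and Lagrange stable, with all solutions convergent, for every $\theta\in\R^p$.
\end{enumerate}
\end{thm}

The necessity of (b) comes from a rigidity property: poles that never enter the right half-plane cannot move at all.

\begin{lem}\label{lem:rigid}
If a compensator $C$ satisfies $a_C(\theta)\leq0$ for all $\theta\in\R^p$, then $\det(sI-A_C(\theta))$ does not depend on $\theta$.
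\end{lem}

\noindent\textbf{Remark:} Condition (b) can be checked by a finite computation. Let $Q(s)$ be the polynomial matrix whose $i$-th column, $1\leq i\leq n+1$, lists the coefficients in $q_i$ of the non-constant monomials in $\theta$. Then (b) says that the last column is a combination of the others with proper coefficients. This is true if $Q=0$. If $Q$ has rank $\nu\geq1$ over the rational functions, it is true exactly when \emph{the largest degree of a non-zero $\nu\times\nu$ minor is attained by a minor that omits the last column}. Indeed, given such a minor, Cramer's rule expresses the last column through the columns of that minor, with coefficients that are proper quotients of minors. Conversely, under (b), every minor that uses the last column is by multilinearity a combination, with proper coefficients, of minors that omit it.

\section{The Lipschitz threshold}\label{sec:lip}

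Theorem~\ref{thm:test} does not cover controllers that contain deadzones or saturations, which are only Lipschitz, or controllers that run an oscillator and have no equilibrium. For a large class of plants these devices do not help.

\begin{thm}\label{thm:lip}
Suppose that one of $A_1,\dots,A_p$ has a non-zero diagonal entry or has exactly one non-zero row. Consider a locally Lipschitz controller, not necessarily centered. Assume that for some parameter value the closed loop has a bounded solution on $\R_+$ with $x(t)\to0$; this is automatic for a centered controller. Then there is $\theta\in\R^p$ for which the closed loop is not uniformly attractive.
\end{thm}

If $n\leq2$, or if each parameter enters only one equation of \eqref{plant}, then every non-zero $A_j$ with $j\geq1$ satisfies the hypothesis of Theorem~\ref{thm:lip}. If all these matrices vanish, then $\Theta_r=\R^p$ in Corollary~\ref{cor:ball}. This gives the following characterization.

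\begin{cor}\label{cor:lip}
Suppose that $n\leq2$ or that each parameter enters only one equation. A centered locally Lipschitz controller that gives UGAOS for all $\theta\in\R^p$ exists if and only if $A_1=\dots=A_p=0$. In that case there is a $C^\infty$ one of order one.
\end{cor}

The obstruction disappears, for every plant \eqref{plant}, as soon as the Lipschitz condition is weakened on the set $x=0$.

\begin{thm}\label{thm:mod}
Let $\mu\in K_\infty$ be such that $\mu(s)/s$ is non-increasing and tends to $+\infty$ as $s\to0^+$. There is a controller \eqref{ctrl} of order one such that $h,w$ vanish on $\{x=0\}$, are $C^\infty$ on $\{x\neq0\}$, and satisfy on each bounded set an inequality
\begin{equation}\label{modulus}
|h(y)-h(\tilde y)|+|w(y)-w(\tilde y)|\leq c\,\mu(|y-\tilde y|),
\end{equation}
and such that the following hold for every $\theta\in\R^p$.
\begin{enumerate}
\item[(i)] Solutions are unique, the closed loop is Lagrange stable, and a solution with $x(0)\neq0$ never meets $\{x=0\}$.
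\item[(ii)] The equilibria are the points with $x=0$. Each of them is Lyapunov stable, and every solution converges to one of them.
\item[(iii)] The closed loop is UGAOS. More precisely, for all $\omega,R>0$ there is $M>0$ such that
\begin{equation}\label{hyper}
|x(t)|\leq Me^{-\omega t}\mu(|x(0)|)\qquad\text{for }|y(0)|\leq R,\ t\geq0 .
\end{equation}
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item[(a)] Near zero, $\mu(s)$ may equal $s\ln\ln(1/s)$, or $s$ times any iterated logarithm of $1/s$. The controller is then locally H\"older continuous with every exponent less than one. The fractional power laws of \cite{HWC,ZEP} are not.
\item[(b)] By (i), every non-constant solution stays in the region where the controller is smooth. One controller gives \eqref{hyper} for all $\omega$ simultaneously.
\end{enumerate}

\section{Examples}\label{sec:ex}

\textbf{Example 1.} Consider $\dot x=\theta x+u$. The gain $K=-(c+1)$ satisfies condition (b) of Theorem~\ref{thm:equiv} on the half-line $\theta\leq c$, so a smooth controller gives UGAOS there. By Corollary~\ref{cor:lip}, no centered locally Lipschitz controller does so on the whole line.

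The failure is easy to see directly. Fix such a controller and $b>0$. Choose $\Lambda>0$ with $|h|,|w|\leq\Lambda(|x|+|\zeta|)$ for $|x|,|\zeta|\leq b$, and let $\theta>4\Lambda$. On the set where $0<x\leq b$ and $|\zeta|\leq x$ we have
\[
|\dot\zeta|\leq2\Lambda x<\dot x\leq(\theta+2\Lambda)x .
\]
Hence the solution from $(\epsilon,0)$, $0<\epsilon<b$, stays in this set until it reaches $x=b$, and this takes time at least $\ln(b/\epsilon)/(\theta+2\Lambda)$. Since $\epsilon$ and $b$ are arbitrary, \eqref{resid} cannot hold for all $\theta$ with a bounded $\kappa$.

Now take $u=-(z+\ell(|x|))x$ and $\dot z=x^2$, where $\ell(s)=\ln\ln(e+s^{-2})$ and $u=0$ at $x=0$. The function $x^2+(z-\theta)^2$ does not increase along solutions. Given $\omega>0$, on each bounded set there is $\Lambda>0$ such that, for $x\neq0$,
\[
\frac{d}{dt}\ln|x|=\theta-z-\ell(|x|)\leq-\omega+\Lambda\dot z .
\]
Therefore $|x(t)|\leq e^{\Lambda(z(t)-z(0))}e^{-\omega t}|x(0)|$. Both general designs use this mechanism: whenever the state fails to decay at the required rate, a bounded monotone variable has to increase.

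\medskip\noindent\textbf{Example 2.} For the Moore--Greitzer model $\dot x_1=\theta_1x_1^2+\theta_2x_1^3+x_2$, $\dot x_2=u$, UGAOS is established in \cite{KAK} on a prescribed disk. Here $A_1=A_2=0$. Corollary~\ref{cor:ball} therefore gives a smooth first-order controller with an exponential estimate of prescribed rate for all $\theta\in\R^2$.

\medskip\noindent\textbf{Example 3.} Let $c$ be a known constant and consider
\[
\dot x_1=x_2+\theta_2x_1^2,\qquad \dot x_2=x_3+\theta_1x_1,\qquad \dot x_3=u-c\,\theta_1x_2 .
\]
We find $q_2=s$, $q_3=s^2-\theta_1$ and $q_4=s^3+(c-1)\theta_1s$. Condition \eqref{test} reads $\mathcal K_3(s)=(1-c)s$. Thus a centered $C^1$ controller with UGAOS for all $\theta\in\R^2$ exists if and only if $c=1$. In particular, Corollary~\ref{cor:lip} does not extend to all plants.

Let $c=1$. The compensator
\[
u=-\frac{10s^2+5s+1}{s^2+5s+10}\,x_1
\]
gives the characteristic polynomial $(s+1)^5$ for every $\theta$, and Theorem~\ref{thm:design} turns it into a global controller of order three. On the other hand, for a $C^1$ controller with $h(0,\zeta)\equiv0$, as in \cite{KAK}, the compensator constructed in Lemma~\ref{lem:lin} is a static gain $(K_1,K_2,K_3)$. The polynomial $s^3-K_3s^2-K_2s+K_3\theta_1-K_1$ cannot have positive coefficients for all $\theta_1$. Such a controller therefore cannot give exponential UGAOS for all $\theta$.

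\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:back}}

We construct smooth functions $k_i(\bar x_i,L)$ with $k_i(0,L)\equiv0$, starting from $k_0=0$. Put $\xi_i=x_i-k_{i-1}$ and $\vartheta=(\theta,v)$. Suppose that $k_0,\dots,k_{i-1}$ are known. The map $(\bar x_i,L)\mapsto(\xi_1,\dots,\xi_i,L)$ is a triangular diffeomorphism that fixes the points with $\bar x_i=0$. Differentiation along \eqref{plant} and $\dot L=v$ gives $\dot\xi_i=g_ix_{i+1}+a_i+b_i'\vartheta$, where
\[
a_i=f_i-\sum_{l<i}\frac{\partial k_{i-1}}{\partial x_l}(f_l+g_lx_{l+1}),\qquad
b_i=\Big(\varphi_i-\sum_{l<i}\frac{\partial k_{i-1}}{\partial x_l}\varphi_l,\ -\frac{\partial k_{i-1}}{\partial L}\Big).
\]
These are smooth functions of $(\bar x_i,L)$ that vanish at $\bar x_i=0$. By Hadamard's lemma in the coordinates $\xi$, we can write $b_i=\sum_{l\leq i}\xi_lb_{il}$ with smooth $b_{il}(\bar x_i,L)$. With $\rho_i=\sum_{l\leq i}|b_{il}|^2$ we get $|b_i|^2\leq\rho_i\sum_{l\leq i}\xi_l^2$. Define, with the convention $g_0\xi_0=0$,
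\[
k_i=-\frac1{g_i}\Big(a_i+g_{i-1}\xi_{i-1}+\frac12\big(n\rho_i+L^2+n\lambda(n\xi_i^2)\big)\xi_i\Big).
\]

Let $T=(\xi_1,\dots,\xi_n)'$ and $k=k_n$. The choice $u=k$ means $\xi_{n+1}=0$, so the terms $g_i\xi_i\xi_{i+1}$ cancel in the derivative of $U=\sum_i\xi_i^2$:
\[
\dot U=\sum_{i=1}^n\big(2\xi_ib_i'\vartheta-n\rho_i\xi_i^2\big)-L^2U-\sum_{i=1}^nn\xi_i^2\lambda(n\xi_i^2).
\]
By Young's inequality each term of the first sum is at most $|\vartheta|^2U/n$. The last sum is at least $U\lambda(U)$, because $n\xi_i^2\geq U$ for some $i$. This proves \eqref{back}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:design}}

The variable $z$ will be non-decreasing and will be able to stop only near an integer. There, for small $X$, the controller is a member of $\mathcal C$. Between integers it applies the feedback of Lemma~\ref{lem:back} for a long time.

\medskip\noindent\textsl{1st part: the controller.} Choose $C_j=(E_j,G_j,H_j,K_j)\in\mathcal C$, $j\in\mathbb Z$, so that every member of $\mathcal C$ occurs for infinitely many positive $j$. The function $\varrho(s)=\sup(\{0\}\cup\{a\geq0:\kappa(a)\leq s\})$ is finite and non-decreasing. Hence there is a non-decreasing $\bar\lambda\in C^\infty(\R)$ with
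\begin{equation}\label{lambar}
\bar\lambda(s)\geq1+\alpha+s+\varrho(s)^2\qquad\text{for }s\geq0 .
\end{equation}
Take $k,T,U$ from Lemma~\ref{lem:back} with $\lambda(s)=2\bar\lambda(2s)$, so that $W=U(x,z)+|\eta|^2$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. For $|z-j|\leq1/2$ define
\begin{align}
\chi&=\psi\big(2W/\kappa(0)\big)\,\psi\big(8(z-j)\big),\nonumber\\
u&=\chi\,(K_jx+H_j\eta)+(1-\chi)\,k(x,z),\nonumber\\
\dot\eta&=\chi\,(G_jx+E_j\eta)-\tfrac12(1-\chi)\big(z^2+\lambda(|\eta|^2)\big)\eta,\nonumber\\
\dot z&=\frac{\gamma(z)}2\Big(1-\psi\big(16(z-j)\big)+\frac{|X|^2}{1+|X|^2}\Big).\label{zlaw}
\end{align}
Here $\gamma:\R\to(0,1]$ is a smooth function, fixed below, that equals $1$ within distance $1/4$ of the integers. For $|z-j|\geq1/4$ the right-hand sides do not depend on $j$. The controller is therefore well defined and $C^\infty$, and it is centered. It satisfies $0\leq\dot z\leq\gamma(z)\leq1$ and
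\begin{equation}\label{zspeed}
\dot z\geq\tfrac12\gamma(z)\ \text{ if }\tfrac18\leq|z-j|\leq\tfrac12,\qquad
\dot z\leq\tfrac12|X|^2\ \text{ if }|z-j|\leq\tfrac1{16}.
\end{equation}

The equation for $\dot X$ does not involve $\gamma$, and its right-hand side vanishes at $X=0$. On compact sets, $\partial W/\partial X=O(|X|)$ and $\partial W/\partial z=O(|X|^2)$. Thus for each $j\geq1$ there is $D_j\geq1$, independent of $\gamma$, such that
\begin{equation}\label{Dj}
D_j^{-1}|X|^2\leq W\leq D_j|X|^2,\qquad \dot W\leq D_jW
\end{equation}
on the compact set where $|z-j|\leq1/2$, $\min\{W,|X|\}\leq1$ and $|\theta|\leq j$. Put $\tau_j=jD_j^2e^{D_j}$. Take a smooth $b\geq0$ with integral $1$ and support in $(-1/2,-1/4)$, and define $1/\gamma(z)=1+\sum_{j\geq1}\tau_jb(z-j)$. Since $\dot z\leq\gamma(z)$, the variable $z$ needs time at least $\tau_j$ to cross $[j-1/2,j-1/4]$.

\medskip\noindent\textsl{2nd part: proof of (i).} One of $U$ and $|\eta|^2$ is at least $W/2$, so $\lambda(U)U+\lambda(|\eta|^2)|\eta|^2\geq\bar\lambda(W)W$. Inequality \eqref{back} with $L=z$ and $v=\dot z$ gives
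\begin{equation}\label{Wdot}
\chi=0\ \Longrightarrow\ \dot W\leq\big(|\theta|^2+1-z^2-\bar\lambda(W)\big)W .
\end{equation}
If $W\geq\kappa(|\theta|)$, then $\chi=0$ and $\varrho(W)\geq|\theta|$, and \eqref{lambar}, \eqref{Wdot} give $\dot W\leq-\alpha W$. This proves \eqref{resid} on the interval of existence. Since $0\leq\dot z\leq1$, solutions are bounded on bounded intervals and therefore exist for all $t\geq0$.

\medskip\noindent\textsl{3rd part: proof of (ii).} Let $C\in\mathcal C$ satisfy $a_C(\theta)<0$. The nonlinear plant in feedback with $C$ is locally exponentially stable. That is, there are $\delta_0,\omega_0>0$ and $M_0\geq1$ such that its solutions obey
\begin{equation}\label{local}
|X(t)|\leq M_0e^{-\omega_0t}|X(0)|\qquad\text{if }|X(0)|\leq\delta_0 .
\end{equation}
Given $R>0$, choose $j$ such that
\[
C_j=C,\qquad j\geq1+\max\{R,|\theta|\},\qquad M_0^2/j<\min\{1,\ \delta_0^2,\ \kappa(0)/2,\ \omega_0/4\}.
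\]
We claim that $z(t)<j$ for all $t\geq0$ whenever $|y(0)|\leq R$.

We may assume that $z$ reaches $j-1/4$ and $j-1/8$, at times $t_1$ and $t_2$ respectively. While $z\in[j-1/2,j-1/4]$ we have $\chi=0$ and $z\geq|\theta|$, so $\dot W\leq-W^2$ by \eqref{lambar}, \eqref{Wdot}. This lasts for time at least $\tau_j$, and hence $W(t_1)\leq1/\tau_j$. By \eqref{zspeed}, $t_2-t_1\leq1/4$. Since $e^{D_j/4}/\tau_j<1$, the inequalities \eqref{Dj} remain valid on $[t_1,t_2]$, and
\[
W(t_2)\leq\frac1{jD_j^2},\qquad |X(t_2)|^2\leq\frac1{jD_j}.
\]

After $t_2$, and as long as $z<j$ and $W<\kappa(0)/2$, we have $\chi=1$. On this time interval \eqref{local} applies and gives
\[
|X(t)|^2\leq\frac{M_0^2}{jD_j}e^{-2\omega_0(t-t_2)}<1,\qquad W(t)\leq \frac{M_0^2}{j}<\frac{\kappa(0)}2 .
\]
So the interval cannot end by $W$ reaching $\kappa(0)/2$. It cannot end by $z$ reaching $j$ either: by \eqref{zspeed}, the total increase of $z$ inside $[j-1/16,j]$ is at most $M_0^2/(4\omega_0j)<1/16$. The claim follows.

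The claim, the monotonicity of $z$ and \eqref{resid} give Lagrange stability. Along each solution $z$ converges, so $|X|^2$ is integrable by \eqref{zlaw}. Its derivative is bounded, and Barbalat's lemma \cite{Kh} gives $X(t)\to0$. The limit of a convergent solution is an equilibrium. Finally, near $(X,z)=(0,j)$ we have $\chi=1$ and $0\leq\dot z\leq|X|^2/2$. For initial conditions near this point, \eqref{local} yields $|X(t)|\leq M_0|X(0)|$ and $0\leq z(t)-z(0)\leq M_0^2|X(0)|^2/(4\omega_0)$. This equilibrium is therefore Lyapunov stable.

\medskip\noindent\textsl{4th part: proof of (iii).} By (ii), the solutions with $|y(0)|\leq R$ stay in a compact set $\Omega$. It meets only finitely many strips $|z-j|\leq1/2$, and we consider only these $j$. Take any $\omega>0$ with $a_{C_j}(\theta)<-\omega$ for all of them. There are positive definite matrices $P_j$ with
\[
P_jA_{C_j}(\theta)+A_{C_j}(\theta)'P_j<-2\omega P_j .
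\]
Let $S_j=X'P_jX$. For some $\delta>0$ we have $\chi=1$ and $\dot S_j\leq-2\omega S_j$ wherever $|X|\leq\delta$ and $|z-j|\leq1/8$. At all other points of $\Omega$ in the $j$-th strip, $\dot z$ is bounded below by a positive constant, by \eqref{zlaw} and \eqref{zspeed}. At those points $\dot S_j$ is at most a constant multiple of $S_j$, because $\dot X=O(|X|)$ on $\Omega$. Hence there is $\Lambda>0$ such that
\[
\dot S_j\leq(-2\omega+\Lambda\dot z)S_j\qquad\text{on }\Omega\cap\{|z-j|\leq1/2\}.
\]
If a solution lies in the $j$-th strip during $[s,t]$, then $S_j(t)\leq e^{\Lambda}e^{-2\omega(t-s)}S_j(s)$. Thus $|X(t)|\leq M_je^{-\omega(t-s)}|X(s)|$, with $M_j\geq1$ independent of the solution. Since $z$ is monotone, each strip is visited during at most one time interval. Estimate \eqref{expo} follows with $M=\prod_jM_j$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:ball}}

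Apply Lemma~\ref{lem:back} with $\lambda=0$, and let $C_j$ be the static gain $\frac{\partial k}{\partial x}(0,j)$. The quadratic part of $U(\cdot,j)$ at zero is a positive definite form $x'Px$. The quadratic terms of \eqref{back} with $L=j$ and $v=0$ give $PA_{C_j}(\theta)+A_{C_j}(\theta)'P\leq(|\theta|^2-j^2)P$. Hence $a_{C_j}(\theta)\leq(|\theta|^2-j^2)/2$.

Let $\mathcal C$ consist of the $C_j$ for the positive integers $j$ with $j^2>r+2\omega$. For every $\theta$, some member satisfies $a_{C_j}(\theta)<0$. For $\theta\in\Theta_r$, all members satisfy $a_{C_j}(\theta)<-\omega$, because $A_{C_j}(\theta)$ depends on $\theta$ only through $A(\theta)$. Now apply Theorem~\ref{thm:design} with $m=0$.\hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem:lin} and Theorem~\ref{thm:equiv}}

Let $\tilde C=(\tilde E,\tilde G,\tilde H,K)$ be the linearization of the controller at zero. The Jacobian of the closed loop at zero is $\tilde A=A_{\tilde C}(\theta)$. Let $\mathcal N$ be the largest $\tilde E$-invariant subspace of $\ker\tilde H$, and let $C$ be the compensator that $\tilde C$ induces on $\R^l/\mathcal N$. Neither depends on $\theta$. Since $B\neq0$, the largest $\tilde A$-invariant subspace of $\{x=0\}$ is $\{0\}\times\mathcal N$. The map induced by $\tilde A$ on the quotient by this subspace is $A_C(\theta)$. It therefore suffices to show that the spectral subspace of $\tilde A$ for $\re s>0$, respectively for $\re s\geq0$, lies in $\{x=0\}$.

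Suppose that the closed loop is uniformly attractive. If a solution $y(t)$ is defined and bounded for $t\leq0$, then $x(0)=0$. To see this, apply uniform attractivity to the initial conditions $y(-\tau)$ and let $\tau\to+\infty$. We now use the unstable manifold theorem \cite[Chapter IX]{Ha}. It states that through an equilibrium of a $C^1$ vector field, hyperbolic or not, there is a local $C^1$ manifold, tangent to the spectral subspace for $\re s>0$, whose points tend to the equilibrium as $t\to-\infty$. In our case this manifold lies in $\{x=0\}$, and so does its tangent space.

Suppose next that the closed loop is exponentially UGAOS, and let $\Pi y=x$. Differentiating the flow with respect to the initial condition at zero gives $|\Pi e^{\tilde At}y|\leq Me^{-\omega t}|y|$ for all $y$ and $t\geq0$. For $y$ in the spectral subspace for $\re s\geq0$, the function $\Pi e^{\tilde At}y$ is an exponential polynomial whose exponents have non-negative real parts. It decays exponentially, so it vanishes identically, and $\Pi y=0$. This proves Lemma~\ref{lem:lin}.

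In Theorem~\ref{thm:equiv}, Lemma~\ref{lem:lin} gives (a)$\Rightarrow$(b), Theorem~\ref{thm:design} with $\mathcal C=\{C\}$ gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $s_i(\theta)$ be the eigenvalues of $A_C(\theta)$, repeated according to multiplicity. The function $\tr A_C(\theta)$ is affine and non-positive on $\R^p$, so it equals a constant $-a$. All $\re s_i$ are non-positive, and hence $\sum_i(\re s_i)^2\leq a^2$. It follows that
\begin{equation}\label{trsq}
\tr\big(A_C(\theta)^2\big)=\sum_i(\re s_i)^2-\sum_i(\im s_i)^2\leq a^2 .
\end{equation}
The left-hand side is a polynomial of degree at most two in $\theta$. Its quadratic part is $\tr(N^2)$ with $N=\sum_{j\geq1}\theta_jA_j$. As $N$ is real and triangular, $\tr(N^2)\geq0$. So the polynomial is convex and bounded above on $\R^p$, which makes it constant. By \eqref{trsq}, the imaginary parts of the eigenvalues are then bounded as well. The coefficients of $\det(sI-A_C(\theta))$ are therefore bounded polynomials in $\theta$, that is, constants.\hfill$\blacksquare$

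\subsection{Proof of Theorem~\ref{thm:test}}

Let $C$ be a compensator with transfer function $\mathcal K(s)=K+H(sI-E)^{-1}G$, a row of proper rational functions. Put $q=(q_1,\dots,q_n)'$. By \eqref{qdef},
\[
(sI-A(\theta)-B\mathcal K)q=B(q_{n+1}-\mathcal Kq).
\]
Since $q_1=1$, we may replace the first column of $sI-A(\theta)-B\mathcal K$ by the right-hand side without changing the determinant. Expansion along that column leaves a triangular minor with diagonal $-g_1(0),\dots,-g_{n-1}(0)$. Together with the Schur complement formula, this gives
\begin{equation}\label{charpoly}
\det(sI-A_C(\theta))=g_1(0)\cdots g_n(0)\,\det(sI-E)\,\big(q_{n+1}-\mathcal Kq\big).
\end{equation}
The implication (a)$\Rightarrow$(b) follows from Lemma~\ref{lem:lin}, Lemma~\ref{lem:rigid} and \eqref{charpoly}.

Assume (b), and let $d(s)$ be a common denominator of $\mathcal K=(\mathcal K_1,\dots,\mathcal K_n)$. Then $\pi=d\,(q_{n+1}-\mathcal Kq)$ is a polynomial in $s$ alone, of degree $\nu=n+\deg d$. Given $\omega>0$, divide:
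\[
(s+2\omega)^{2\nu-1}=a(s)\pi(s)+b(s),\qquad \deg a=\nu-1\geq\deg b .
\]
The row $\hat{\mathcal K}=\mathcal K-(b/(ad),0,\dots,0)$ is proper and has the common denominator $ad$. Its realization in observer canonical form is a compensator $C$ for which $\det(sI-E)$ is a constant multiple of $ad$. By \eqref{charpoly}, $\det(sI-A_C(\theta))$ is a constant multiple of
\[
ad\,(q_{n+1}-\hat{\mathcal K}q)=a\pi+b=(s+2\omega)^{2\nu-1}.
\]
Thus $a_C(\theta)=-2\omega$ for all $\theta$, and Theorem~\ref{thm:design} with $\mathcal C=\{C\}$ gives (c). The implication (c)$\Rightarrow$(a) is immediate.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lip}}

\textsl{1st part: a solution common to all parameter values.} The positive limit set of the given solution is non-empty, compact, invariant and contained in $\{x=0\}$. Let $(0,\zeta^*(t))$ be a solution in it. The last equation of \eqref{plant} gives $h(0,\zeta^*(t))\equiv0$. Since the regressors vanish at zero, $(0,\zeta^*(t))$ is a solution for every $\theta$. Put $e=\zeta-\zeta^*(t)$. As $\zeta^*$ is bounded, there is $\Lambda$, independent of $t$ and $\theta$, such that
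\begin{equation}\label{lipb}
|u|+|\dot e|\leq\Lambda(|x|+|e|)\qquad\text{when }|x|\leq1,\ |e|\leq1 .
\end{equation}

\medskip\noindent\textsl{2nd part: scaling.} Let $N=A_j$ be the matrix in the hypothesis and let $d=1+\min\{i-l:N_{il}\neq0\}$. Let $\bar N$ keep the entries of $N$ with $i-l=d-1$ and be zero elsewhere. Let $J$ be the superdiagonal part of $A_0$. For one of the signs $\sigma=\pm1$, the matrix $\bar A=J+\sigma\bar N$ has a positive eigenvalue. Indeed, if $d=1$, then $\bar A$ is upper triangular and $\bar N$ has a non-zero diagonal entry. If $d>1$, then $N$ has exactly one non-zero row, so $\bar N$ has exactly one non-zero entry. In that case $\det(sI-\bar A)=s^{n-d}(s^d-\sigma c_0)$, where $c_0\neq0$ is the product of that entry and $d-1$ of the numbers $g_i(0)$. Fix such a sign.

For $\rho\geq1$ let $\theta_j=\sigma\rho^d$, and let the other components of $\theta$ be zero. Put $\xi_i=\rho^{n-i}x_i$ and $Z=(\xi,e)$, so that $|x|\leq|\xi|\leq\rho^{n-1}|x|$. The scaling multiplies the entry $(i,l)$ of $A(\theta)$ by $\rho^{l-i}$. It thus turns $A(\theta)$ into $\rho\bar A$ plus a matrix that is bounded uniformly in $\rho$, and it leaves $B$ unchanged. For fixed $\rho$ the nonlinear terms of the plant are $O(|x|^2+|x||u|)$. Using \eqref{lipb}, we obtain
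\begin{equation}\label{scaled}
\dot Z=(\rho\bar A\xi,\,0)+\Delta,\qquad |\Delta|\leq c_1|Z|\quad\text{when }|Z|\leq\delta ,
\end{equation}
where $\delta\in(0,1]$ depends on $\rho$ but $c_1$ does not.

\medskip\noindent\textsl{3rd part: delayed excursions.} Take $c>0$ smaller than every positive real part of an eigenvalue of $\bar A$. Then $\bar A-cI$ is hyperbolic and has a non-trivial unstable subspace. Solving Lyapunov equations on its stable and unstable subspaces, we find a symmetric matrix $P$ and a unit vector $\xi^0$ with
\[
P\bar A+\bar A'P\geq2cP+I,\qquad (\xi^0)'P\xi^0>0 .
\]
Let $S=\xi'P\xi-|e|^2$. By \eqref{scaled}, there is $c_2$ independent of $\rho$ such that
\[
\dot S\geq2c\rho S+\rho\big(|\xi|^2+2c|e|^2\big)-c_2|Z|^2\qquad\text{when }|Z|\leq\delta .
\]
Fix $\rho$ so large that $\dot S\geq2c\rho S$ on this set.

Start from $Z(0)=(\epsilon\xi^0,0)$ with $0<\epsilon<\delta$. Then $S$ is positive and grows exponentially, so $|Z|$ reaches $\delta$ at a finite first time $t_\epsilon$. At that time $S>0$, which gives $|e|^2\leq\|P\||\xi|^2$ and
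\[
|x(t_\epsilon)|\geq\rho^{1-n}\delta\,(1+\|P\|)^{-1/2}.
\]
On $[0,t_\epsilon]$ we have $|\dot Z|\leq(\rho\|\bar A\|+c_1)|Z|$, so $t_\epsilon\to+\infty$ as $\epsilon\to0$. The initial conditions are bounded and the lower bound does not depend on $\epsilon$. Hence the closed loop is not uniformly attractive.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mod}}

We use Lemma~\ref{lem:back} with a gain $L$ that is essentially the larger of two quantities: the controller state $z$, and a function of $|x|$ that tends to infinity very slowly as $x\to0$.

\medskip\noindent\textsl{1st part: the controller.} Put $\ell(s)=\mu(s)/s$, and take $k,T,U$ from Lemma~\ref{lem:back} with $\lambda(s)=1+s$. For each integer $j\geq1$ choose $D_j\geq1$ such that, for $|x|\leq1$, $|L|\leq j$, all $\theta$, and both functions $b=k$ and $b=U/(1+U)$,
\begin{gather}
D_j^{-1}|x|\leq\sqrt U\leq D_j|x|,\qquad |F(x,\theta,k(x,L))|\leq D_j(1+|\theta|)|x|,\label{D1}\\
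|b|+\Big|\frac{\partial b}{\partial L}\Big|\leq D_j|x|,\qquad\Big|\frac{\partial b}{\partial x}\Big|\leq D_j .\label{D2}
\end{gather}
Choose recursively $1>s_1>s_2>\dots$, tending to zero, with
\begin{equation}\label{sj}
\ell(s_j)\geq D_j^2,\qquad\ln(1/s_j)\geq D_j,\qquad\ln(s_j/s_{j+1})\geq2D_j .
\end{equation}
Let $\Psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$, with derivative between $0$ and $2$. For $s>0$ and $x\neq0$ define
\[
\Gamma(s)=\sum_{j\geq1}\Psi\Big(\frac{\ln(s_j/s)}{\ln(s_j/s_{j+1})}\Big),\qquad
L(x,z)=z+\int_{-\infty}^{\Gamma(|x|)-z}\Psi(a)\,da .
\]
The sum is locally finite. The function $\Gamma$ is smooth and non-increasing, and it vanishes for $s\geq s_1$. On $[s_{j+1},s_j]$ it satisfies $j-1\leq\Gamma\leq j$ and $s|d\Gamma/ds|\leq1/D_j$. Consequently $L$ is smooth on $\{x\neq0\}$ and
\begin{gather}
\max\{z,\Gamma(|x|)-1\}\leq L\leq\max\{z,\Gamma(|x|)\},\qquad0\leq\frac{\partial L}{\partial z}\leq1,\label{L1}\\
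\Big|\frac{\partial L}{\partial x}\Big|\leq\frac1{D_j|x|}\qquad\text{for }s_{j+1}\leq|x|\leq s_j .\label{L2}
\end{gather}
With $V(x,z)=U(x,L(x,z))$, the controller is
\[
u=h(x,z)=k(x,L(x,z)),\qquad\dot z=w(x,z)=\frac{V(x,z)}{1+V(x,z)},
\]
where $h,w,V$ are set to zero at $x=0$.

\medskip\noindent\textsl{2nd part: regularity and uniqueness.} Fix a closed ball in $\R^{n+1}$ and an integer $j_0\geq1$ such that $|z|\leq j_0$ on it. If $s_{j+1}\leq|x|\leq s_j$ with $j\geq j_0$, then $|L|\leq j$ by \eqref{L1}, and
\begin{equation}\label{Dsmall}
D_j\leq D_j^2\leq\ell(|x|),\qquad D_j\leq\ln(1/|x|)
\end{equation}
by \eqref{sj}. At such points, \eqref{D2}, \eqref{L1} and \eqref{L2} bound $|h|$ and $|w|$ by $D_j|x|$, and their gradients by $3D_j$. The part of the ball where $|x|\geq s_{j_0}$ is compact, and there $h,w,V$ are smooth and $V>0$. Using also \eqref{D1}, we obtain $c\geq1$ such that, at all points of the ball with $x\neq0$,
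\begin{gather}
|h|,|w|\leq c\mu(|x|),\qquad|\nabla h|,|\nabla w|\leq c\,\ell(|x|),\label{grad}\\
\frac{|x|}{c\sqrt{\ell(|x|)}}\leq\sqrt V\leq c|x|\sqrt{\ell(|x|)} .\label{Vx}
\end{gather}
In particular $h,w,V$ are continuous.

Consider two points of the ball at distance $d>0$. If $|x|\geq d$ on the segment joining them, then by \eqref{grad} the values of $h$ at these points differ by at most $c\,\ell(d)d=c\mu(d)$. Otherwise $|x|\leq2d$ at both points, and the values differ by at most $2c\mu(2d)\leq4c\mu(d)$. The same holds for $w$. This proves \eqref{modulus}.

By \eqref{D1} and \eqref{Dsmall}, $|\dot x|\leq(1+|\theta|)|x|\ln(1/|x|)$ at the points of the ball with $0<|x|\leq s_{j_0}$. So $\ln\ln(1/|x|)$ has a bounded time derivative there, and no solution reaches or leaves $\{x=0\}$ in finite time. The vector field vanishes on this set and is smooth off it. Solutions are therefore unique. From now on we consider solutions with $x\neq0$.

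\medskip\noindent\textsl{3rd part: boundedness.} If $\partial L/\partial x\neq0$, then $z<\Gamma(|x|)$ and $s_{j+1}\leq|x|\leq s_j$ for some $j$. In that case $-1\leq L\leq j$ by \eqref{L1}, whatever the value of $z$. Thus \eqref{D1} and \eqref{L2} give $|\frac{\partial L}{\partial x}\dot x|\leq1+|\theta|$ everywhere, and $|\dot L|\leq2+|\theta|$. Inequality \eqref{back} with $v=\dot L$ yields
\begin{equation}\label{Vdot}
\dot V\leq(c_\theta-L^2-1-V)V,\qquad c_\theta=|\theta|^2+(2+|\theta|)^2 .
\end{equation}
Let $|y(0)|\leq R$, and let $\bar V$ be the larger of $c_\theta$ and the maximum of $V$ over $|y|\leq R$. Then $V(t)\leq\bar V$. Once $z\geq\sqrt{c_\theta}$, we have $L^2\geq c_\theta$ and $\dot V\leq-V\leq-\dot z$. Hence
\[
-R\leq z(t)\leq\max\{R,\sqrt{c_\theta}\}+\bar V .
\]
Where $|x|\geq1$ we have $\Gamma=0$ and $|L|\leq|z|$, so the bounds on $V$ and $z$ also bound $x$. All these solutions therefore exist for $t\geq0$ and stay in one closed ball $\Omega$. This proves (i).

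\medskip\noindent\textsl{4th part: the KL estimate.} Given $\omega>0$, choose $\delta>0$ with $\Gamma(\delta)-1\geq\sqrt{c_\theta+4\omega}$. For $|x|\leq\delta$, \eqref{L1} and \eqref{Vdot} give $\dot V\leq-4\omega V$. On $\Omega\cap\{|x|\geq\delta\}$ we have $\dot V\leq c_\theta V$, and $\dot z$ is bounded below by a positive constant. So $\dot V\leq(-4\omega+\Lambda\dot z)V$ on $\Omega$ for some $\Lambda>0$. Since $z$ is bounded on $\Omega$, there is $M_1$ with
\begin{equation}\label{Vdecay}
\sqrt{V(t)}\leq M_1e^{-2\omega t}\sqrt{V(0)}\qquad\text{for }|y(0)|\leq R .
\end{equation}

Write $a=|x(0)|$. If $|x(t)|\leq e^{-\omega t}a$, then $|x(t)|\leq e^{-\omega t}\mu(a)/\ell(R)$. Otherwise the monotonicity of $\ell$ and $\mu$ gives
\[
\ell(|x(t)|)\leq\ell(e^{-\omega t}a)\leq e^{\omega t}\ell(a).
\]
In this case \eqref{Vx} on $\Omega$ and \eqref{Vdecay} give
\[
|x(t)|\leq c\,e^{\omega t/2}\sqrt{\ell(a)}\cdot M_1e^{-2\omega t}\cdot c\,a\sqrt{\ell(a)}\leq c^2M_1e^{-\omega t}\mu(a).
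\]
This proves \eqref{hyper}. For fixed $\omega$, the constant $M$ can be bounded by a continuous increasing function $\bar M(R)$. Then $\beta(s,t)=\bar M(s)\mu(s)e^{-\omega t}$ is a KL bound, and (iii) follows.

Finally, $\dot z>0$ for $x\neq0$, so the equilibria are exactly the points with $x=0$. By \eqref{Vdecay}, $z$ converges and $0\leq z(t)-z(0)\leq M_1^2V(0)/(4\omega)$. Together with \eqref{hyper} and the continuity of $V$, this shows that every solution converges to an equilibrium and that every equilibrium is Lyapunov stable. This proves (ii).\hfill$\blacksquare$

\section{Conclusions}

For strict feedback systems under centered $C^1$ controllers, the linearized plant alone decides on which parameter sets exponential KL estimates are possible, and whether KL estimates of any kind are possible on the whole parameter space. Adaptation takes care of all the nonlinear terms. It cannot take care of uncertainty in the linear terms that defeats every fixed compensator. A loss of Lipschitz continuity at zero plant state, however slight, removes this obstruction.

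The results complement \cite{Kr96} and \cite{KAK}. The first of these papers exhibited the unstable equilibria of adaptive systems. The second excluded them on a ball of parameters by strengthening the damping. Here we have determined when they can be excluded beyond a ball.

Some questions remain open. We have not characterized non-exponential KL estimates on proper subsets of $\R^p$. For plants that fail the test \eqref{test} and are not covered by Theorem~\ref{thm:lip}, we do not know whether a Lipschitz controller, or a controller with bounded solutions and no equilibrium, can give UGAOS for all $\theta$. The overshoot constants in our estimates are not explicit, and disturbances and measurement noise have not been considered.

\end{document}
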